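# SLOW OVERFITTING: THE PRICE OF REPEATED PASSES FOR LINEAR PREDICTORS

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly does repeated training on $n$ examples cost accuracy? For smooth convex realizable losses, stability analysis allows the risk after $\Lambda$ effective passes to grow like $\Lambda/n$. We prove that for linear predictors it grows at most like $\log^2\Lambda/n$. The bound holds for gradient descent and fixed-dataset SGD, for every nonnegative smooth convex loss, and for every bounded feature distribution, with no further logarithms in $n$ or the dimension. A lower bound of order $\log\min\{\Lambda,n\}/n$ and a refined upper bound determine the worst-case risk at every horizon up to a factor $\log\log n$. At the endpoint, the price of interpolation is $\Theta(\log n/n)$ for this whole class of losses, and gradient methods pay it in full only after polynomially many passes. The proof hides extra examples in the training set and recovers them by auditing a simulated training run.

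## 1 Introduction

Two arguments bound the risk of a gradient method on a smooth realizable problem. Stability gives $O((1/\Lambda+\Lambda)/n)$ after $T$ steps of size $\eta$, where $\Lambda=\eta T/n$ (Lei & Ying, 2020; Nikolakakis et al., 2023). For linear predictors, uniform convergence gives $O((1/\Lambda+\log^3n)/n)$ (Srebro et al., 2010). Zhang et al. (2025) asked whether the growth of the first bound is real, and conjectured that the risk stays at $O(1/n)$. Anonymous (2027) refuted the conjecture: in noiseless least squares, every interpolating rule has worst-case risk $\Omega(\log n/n)$. That result identifies where long training ends. It leaves open how fast the loss is incurred, and what happens for other losses.

**How fast is the price paid?** The known bounds permit each pass to add $1/n$ to the risk. We show that the dependence on the number of passes is exponentially weaker whenever each loss sees the parameter through one linear prediction. For example, Anonymous (2027, Appendix N) singles out the horizon $T=n\log n$. There the earlier bounds give $O(\log n/n)$, even for least squares. We obtain $O((\log\log n)^2/n)$ for all smooth convex losses of a linear predictor.

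**Is the final price special to the squared loss?** The upper bound of Anonymous (2027) uses matrix concentration and needs a quadratic loss. We show that the same single logarithm suffices for every smooth loss.

Our contributions are:

1. **Polylogarithmic overfitting (§3).** Gradient descent (GD) and SGD have risk $O(1/(\eta T)+\log^2(2+\Lambda)/n)$. The theorem allows an arbitrary comparator, so it also covers losses with no finite minimizer.
2. **The price of fitting (§4).** Exact interpolation has minimax risk $\Theta(\log n/n)$. For every prescribed training error, we determine the minimax risk up to a factor $\log\log n$.
3. **A limit of stability arguments (§5).** Bounded norm, zero training error and a stable compression set of size $s$ are compatible with risk $\Omega(\log^2s/n)$.

## 2 Statistical setup and gradient methods

The letters $c,C$ denote positive universal constants. Logarithms are natural unless a base is shown.

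**Observation model.** An observation is a pair $z=(x,\phi)$. The feature $x\in\mathbb R^d$ has $\|x\|\le1$, and $\phi:\mathbb R\to[0,\infty)$ is convex with a 1-Lipschitz derivative. The loss is $f(w;z)=\phi(\langle x,w\rangle)$. Labels are absorbed into $\phi$, so the squared, Huber, squared hinge and logistic losses are included. The population risk is $F$, and the empirical risk on $n$ i.i.d. observations is $F_S$. An instance is *realizable* if $F(w^*)=0$ for some $\|w^*\|\le1$. Worst cases range over all dimensions.

**Gradient methods.** Both methods start at $w_1=0$ and use a step size $0<\eta\le1/4$. GD follows $\nabla F_S$. SGD follows the gradient of one training example, drawn uniformly with replacement at each step. We write $\bar w_T=T^{-1}\sum_{t\le T}w_t$ and $\Lambda=\eta T/n$.

**Rates.** Put

$$L(n,\Lambda)=\log(2+\min\{\Lambda,n\}),\qquad \Gamma(n,\Lambda)=L\cdot\min\Big\{L,\ \log\Big(2+\frac{\log n}{L}\Big)\Big\}.$$

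Up to constants, $\Gamma$ is at most each of $\log^2(2+\Lambda)$, $L\log\log(16n)$ and $\log(2n)$.

## 3 The price of repeated passes

**Theorem 3.1 (Polylogarithmic overfitting).** *For every distribution in the model, every $u\in\mathbb R^d$ and all $n,T\ge1$, both GD and SGD satisfy*

$$\mathbb EF(\bar w_T)\le\frac1T\sum_{t\le T}\mathbb EF(w_t)\le C\big(\|u\|^2+\eta TF(u)\big)\Big(\frac1{\eta T}+\frac{\Gamma(n,\Lambda)}n\Big).$$

*For GD, the right-hand side also bounds $\mathbb EF(w_T)$.*

Stability gives a bound of this form with $1+\Lambda$ in place of $\Gamma$.

**Corollary 3.2 (Worst-case risk at every horizon).** *Let $\mathcal R(n,T)$ be the supremum of $\mathbb EF(\bar w_T)$ over realizable instances, for either method. If $\eta T\ge1$, then*

$$c\Big(\frac1{\eta T}+\frac{L(n,\Lambda)}n\Big)\le\mathcal R(n,T)\le C\Big(\frac1{\eta T}+\frac{\Gamma(n,\Lambda)}n\Big).$$

*In particular, for $\Lambda\ge1$ and $n\to\infty$, the worst-case risk is $O(1/n)$ if and only if $\Lambda=O(1)$. It has order $\log n/n$ if and only if $\Lambda\ge n^{\Omega(1)}$.*

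**Remark 3.1 (Why training time enters through a logarithm).** Suppose many unseen examples have loss at least $\gamma^2/2$. Add a random half of them to the training set. Identifying the added examples then takes a constant number of bits per example.

They can also be identified cheaply. A decoder reruns training on the enlarged set and occasionally asks whether an example is genuine. When it finds an added example, it applies a correction that cancels that example's effect in expectation. It therefore tracks the original run after about $\operatorname{poly}(\Lambda)/\gamma^2$ questions. A perceptron predicts the answers with $O(1/\gamma^2)$ updates, and locating one update costs $O(\log\Lambda)$ bits. Comparing the two descriptions bounds the number of high-loss unseen examples.

**Remark 3.2 (Why the sample size disappears).** Summing over all scales $\gamma$ would lose a factor $\log n$. Instead, each scale inherits the perceptron of a coarser scale, so the updates share one norm budget. A log-Sobolev inequality shows that an example used by the inherited perceptron can be named with $\operatorname{poly}(\Lambda)$ bits. This cost is affordable at a scale finer by a factor $\operatorname{poly}(\Lambda)$. The scales thus split into $O(\log\Lambda)$ chains, which gives the second logarithm.

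## 4 The price of fitting

Without the audit, the same code applies to arbitrary estimators.

**Theorem 4.1 (One logarithm for every smooth loss).** *Let $u\in\mathbb R^d$ and $R\ge0$ be fixed. Every possibly randomized estimator with $\|\widehat w-u\|\le R$ satisfies*

$$\mathbb EF(\widehat w)\le C\Big(\mathbb EF_S(\widehat w)+F(u)+\frac{R^2\log(2n)}n\Big).$$

*Convexity of the losses is not required.*

Let $\mathcal R_{\rm fit}(n,\varepsilon)$ be the minimax expected risk over realizable instances, among estimators that have $\mathbb EF_S(\widehat w)\le\varepsilon$ on all of them.

**Theorem 4.2 (Training error against population risk).** *For $n\ge1$ and $\varepsilon\ge0$,*

$$\frac cn\,L\Big(n,\frac1{n\varepsilon}\Big)\le\mathcal R_{\rm fit}(n,\varepsilon)\le\frac Cn\,\Gamma\Big(n,\frac1{n\varepsilon}\Big).$$

*In particular, $\mathcal R_{\rm fit}(n,0)=\Theta(\log(2n)/n)$. The lower bound holds already for least squares.*

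**Remark 4.1 (Where the price comes from).** For fixed $a>0$, training error $n^{-1-a}$ already forces the full price of interpolation. Training error $n^{-1-o(1)}$ costs a vanishing fraction of it.

## 5 What stability alone can give

A learner has a *stable compression set of size $s$* if every sample contains at most $s$ examples such that deleting any of the others changes neither this set nor the output (Bousquet et al., 2020).

**Proposition 5.1 (A stable learner that pays two logarithms).** *For all large $s$ and all $n\ge n_0(s)$, there are a realizable instance and a learner with the following properties. The learner interpolates, outputs a vector of norm at most $2$, has a stable compression set of size $s$, and has expected risk at least $c\log^2s/n$.*

This learner is not a gradient method. The proposition shows that an improvement of Theorem 3.1 to one logarithm must use more than norm, fit and stability.

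## 6 Related work

**Risk bounds.** Stability bounds (Bousquet & Elisseeff, 2002; Hardt et al., 2016; Lei & Ying, 2020; Schliserman & Koren, 2022) depend polynomially on the stability parameter. So do their recent high-probability refinements (Nguyen-Cung & Nguyen, 2026) and the ridge analysis of Mourtada & Rosasco (2022). For general Lipschitz convex losses, Burla & Livni (2026) prove that risk can grow polynomially with training time.

For linear predictors, the closest upper bounds are those of Srebro et al. (2010), used for GD by Schliserman & Koren (2023), and the quadratic bound of Anonymous (2027). The first carries $\log^3n$. Unlike Theorem 4.1, it covers general hypothesis classes, holds with high probability, and has leading constant one on the training error. Our lower bound in Theorem 4.2 uses the hidden-target family of Anonymous (2027, Appendix L.4), extended to approximate fitting.

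**Proof techniques.** Encoding a predictor by online mistakes is classical (Zhang, 2002; Ben-David et al., 2009). Hanneke (2016) replaced $\log n$ by the logarithm of a version-space compression size in classification. Encoding a set through its union with a random set follows the spirit of Alweiss et al. (2021) and Rao (2020). Our audit is a form of inverse-probability weighting, and our use of the log-Sobolev inequality resembles the junta argument of Friedgut (1998).

## 7 Discussion and conclusion

For linear predictors with smooth convex losses, the cost of reusing data is polylogarithmic in the number of passes and saturates at $\log n/n$. Our bounds match for boundedly many and for polynomially many passes. In between they differ by a factor $O(\min\{\log\Lambda,\log\log n\})$, which we have not removed. The results concern expected risk. They do not cover the high-rank quadratics also studied by Anonymous (2027).

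---

**Proof guide.** Appendices A–D work with a fixed pool of examples and a fixed schedule of step sizes. Appendix A collects elementary estimates, B constructs the audit, C gives the coding argument, and D removes the dependence on $n$. Appendix E deduces the upper bounds. Appendix F proves the lower bounds.

## A Training on subsets of a pool

Fix $u$ and a pool of $N=2n+1$ observations $(x_j,\phi_j)$. Write

$$f_j(w)=\phi_j(\langle x_j,w\rangle),\qquad g_j(w)=\phi_j'(\langle x_j,w\rangle),\qquad\psi_j=\sqrt{2f_j}.$$

A nonnegative 1-smooth function satisfies $\phi'^2\le2\phi$. Hence

$$|g_j|\le\psi_j,\qquad|\psi_j(w)-\psi_j(w')|\le|\langle x_j,w-w'\rangle|.\tag{A.1}$$Fix weights $\alpha_{tj}\ge0$ for $t\le T'$, with $\sum_{j\in U}\alpha_{tj}\le1/2$ whenever $|U|\le n+1$. For such $U\subset[N]$, define

$$G_t^U(w)=w-\sum_{j\in U}\alpha_{tj}g_j(w)x_j,\qquad w_1^U=0,\qquad w_{t+1}^U=G_t^U(w_t^U).$$

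Define the load of example $j$, its total impulse, and a radius by

$$\lambda_j=\sum_t\alpha_{tj},\qquad c_j(U)=\sum_t\alpha_{tj}|g_j(w_t^U)|,\qquad R^2=\|u\|^2+2\sum_{j\le N}\lambda_jf_j(u).$$

Fix $B\ge2$ and let $\mathcal A=\{j:\lambda_j\le B\}$. We write $U+j$ and $U-j$ for adding and removing one index.

**Lemma A.1.** *For $|U|\le n+1$:*

1. $\|G_t^U(w)-G_t^U(w')\|^2\le\|w-w'\|^2-\sum_{j\in U}\alpha_{tj}(g_j(w)-g_j(w'))^2$.
2. $\|w_t^U-u\|\le R$ *and* $\sum_t\sum_{j\in U}\alpha_{tj}f_j(w_t^U)\le R^2$.
3. *For $a\in U$, we have $\|w_t^U-w_t^{U-a}\|\le c_a(U)$ and*
$$\sum_{j\in\mathcal A\cap(U-a)}\big(c_j(U)-c_j(U-a)\big)^2\le B\,c_a(U)^2.$$

*Proof.* For any scalars $b_j$, Cauchy–Schwarz gives $\|\sum_U\alpha_{tj}b_jx_j\|^2\le\frac12\sum_U\alpha_{tj}b_j^2$. Since $\phi_j'$ is monotone and 1-Lipschitz,

$$(g_j(w)-g_j(w'))\langle x_j,w-w'\rangle\ge(g_j(w)-g_j(w'))^2.$$

Expanding the square proves (1). Convexity and $g_j^2\le2f_j$ similarly give

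$$\|w_{t+1}^U-u\|^2\le\|w_t^U-u\|^2-\sum_U\alpha_{tj}f_j(w_t^U)+2\sum_U\alpha_{tj}f_j(u),$$

which telescopes to (2).

For (3), put $d_t=w_t^U-w_t^{U-a}$ and $s_t=\sum_{k<t}\alpha_{ka}|g_a(w_k^U)|$. Both runs apply $G_t^{U-a}$, and the first adds a vector of norm at most $s_{t+1}-s_t$. By (1) and induction, $\|d_t\|\le s_t$ and

$$\|d_{t+1}\|^2\le\|d_t\|^2-\sum_{j\in U-a}\alpha_{tj}\big(g_j(w_t^U)-g_j(w_t^{U-a})\big)^2+s_{t+1}^2-s_t^2.$$

Sum over $t$ and apply Cauchy–Schwarz with $\lambda_j\le B$. □

From now on, $S$ and $S^+$ are uniformly random subsets of $[N]$ of sizes $n$ and $n+1$. For any functions $\Phi_j$,

$$\mathbb E\sum_{j\notin S}\Phi_j(S+j)=\mathbb E\sum_{j\in S^+}\Phi_j(S^+),\tag{A.2}$$

because $\binom Nn=\binom N{n+1}$. Set

$$Q=\mathbb E\sum_{j\in S}c_j(S)^2+\mathbb E\sum_{j\in S^+}c_j(S^+)^2.$$

## B Auditing a contaminated training run

**Lemma B.1.** *Fix an $n$-set $S$, sets $V\subset\mathcal A$ and $J\subset V\setminus S$, and numbers $\delta>0$ and $P\ge1$. There is a randomized procedure that receives $S'=S\cup J$, $V$, $\delta$ and $P$, and adaptively asks "is $j\in J$?" about distinct $j\in S'\cap V$. It produces vectors $\widehat w_t$ such that*

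$$\mathbb E\|\widehat w_t-w_t^S\|^2\le P\delta^2|J|\qquad(t\le T').$$

*Its expected number of questions is at most*

$$(1+3BP)|J|+3e^{-2P}|V|+3\sum_{j\in S\cap V}\min\{1,c_j(S)^2/\delta^2\}.$$

*Proof.* **Procedure.** Draw independent thresholds $\theta_j\ge0$ with $\theta_j^2$ uniform on $[0,\delta^2]$. Give each $j\in S'\cap V$ a meter $Z_j$, initially $\delta e^{-P}$. Ask about $j$ as soon as its meter is at least $\theta_j$, possibly before the first step. Call $j$ *exposed* once the answer is that $j\in J$.

Start at $\widehat w_1=0$. At step $t$, compute $m_j=\alpha_{tj}g_j(\widehat w_t)$ for $j\in S'$, raise each meter to $Z_j'=Z_j+|m_j|$, and ask the questions now due. Then set

$$\widehat w_{t+1}=\widehat w_t-\sum_{j\in S'}\xi_jm_jx_j,\qquad
\xi_j=\begin{cases}0,&j\text{ was exposed earlier},\\-(1-p_j)/p_j,&j\text{ is exposed at this step},\\1,&\text{otherwise},\end{cases}$$

where $p_j=\min\{1,(Z_j'^2-Z_j^2)/(\delta^2-Z_j^2)\}$.

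**Tracking error.** Every $j\in S$ has $\xi_j=1$. Condition on the history of exposures before step $t$, which determines $\widehat w_t$. The remaining members of $J$ are exposed at this step independently, with probabilities $p_j$. Thus each corresponding $\xi_jm_j$ has mean zero. It vanishes if $m_j=0$ or $Z_j'\ge\delta$. Otherwise its variance is

$$m_j^2\,\frac{1-p_j}{p_j}=(Z_j'-Z_j)^2\,\frac{\delta^2-Z_j'^2}{Z_j'^2-Z_j^2}\le\delta^2\,\frac{Z_j'-Z_j}{Z_j'+Z_j}\le\delta^2\log\frac{Z_j'}{Z_j}.$$

For each $j\in J$, these variances sum to at most $P\delta^2$ on every path.

Consequently $\widehat w_{t+1}$ equals $G_t^S(\widehat w_t)$ plus conditionally centered noise, whose expected squared norms total at most $P\delta^2|J|$. Lemma A.1(1) and telescoping give the tracking bound. They also give

$$\mathbb E\sum_{j\in S}D_j\le P\delta^2|J|,\qquad D_j=\sum_t\alpha_{tj}\big(g_j(\widehat w_t)-g_j(w_t^S)\big)^2.$$

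**Number of questions.** For $j\in S\cap V$, the final meter is at most $\delta e^{-P}+c_j(S)+\sqrt{BD_j}$. The threshold $\theta_j$ does not affect the trajectory. Hence $j$ is asked about with probability at most

$$3e^{-2P}+3\min\{1,c_j(S)^2/\delta^2\}+3B\,\mathbb ED_j/\delta^2.$$

Sum over $j$, and add at most $|J|$ questions about members of $J$. □

## C Coding the unseen examples with large loss

**Proposition C.1.**

*(i) If $w$ is any function of $S$ with $\|w-u\|\le R$, then*

$$\mathbb E\sum_{j\notin S}\min\{\psi_j(w),2R\}^2\le C\Big(\mathbb E\sum_{j\in S}\psi_j(w)^2+R^2\log N\Big).$$

*This part uses only (A.1), and $R$ may be any fixed radius.*

*(ii) Let $w=w_t^S$. Fix ceilings $\rho_j\in[0,2R]$ that do not depend on $S$, with $\rho_j=0$ for $j\notin\mathcal A$. For $P\ge4$ and $\ell=\log(100BP^3)$,*

$$\mathbb E\sum_{j\notin S}\min\{\psi_j(w),\rho_j\}^2\le C\Big(\mathbb E\sum_{j\in S}\psi_j(w)^2+R^2\ell\log\Big(2+\frac P\ell\Big)+\frac QB+e^{-P}\sum_j\rho_j^2\Big).$$

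*Proof.* We may assume $R>0$. We prove (ii) first.

**Scales.** Let $\gamma$ range over $2R\,2^{-k}$ for $k\ge0$. Define

$$V_\gamma=\{j:\rho_j\ge\gamma\},\qquad E_\gamma=\{j\in V_\gamma\setminus S:\psi_j(w)\ge\gamma\},\qquad\tau_\gamma=|\{j\in S:\psi_j(w)\ge\gamma/2\}|.$$

Given $S$, let $J_\gamma$ be a uniformly random subset of $E_\gamma$. Summing geometric series gives

$$\mathbb E\sum_{j\notin S}\min\{\psi_j(w),\rho_j\}^2\le8\sum_\gamma\gamma^2\,\mathbb E|J_\gamma|,\tag{C.1}$$

$$\sum_\gamma\gamma^2\le6R^2,\qquad\sum_\gamma\gamma^2\tau_\gamma\le6\sum_{j\in S}\psi_j(w)^2,\qquad\sum_\gamma\gamma^2|V_\gamma|\le2\sum_j\rho_j^2.\tag{C.2}$$

**Every description is long.** Fix $\gamma$, and write $J=J_\gamma$ and $S'=S\cup J$. With $\mathsf H$ denoting entropy,

$$\mathsf H(S,J)=\log\tbinom Nn+(2\log2)\,\mathbb E|J|.$$

Since $\binom Nn$ is the largest binomial coefficient, $\mathsf H(S')\le\log\binom Nn+\mathsf H(|J|)$. Comparison with a geometric law gives $\mathsf H(|J|)\le(\mathbb E|J|+1)\log2$. The pairs $(S,J)$ and $(S',J)$ determine each other, so

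$$\mathsf H(J\mid S')\ge(\mathbb E|J|-1)\log2.\tag{C.3}$$

We construct a message from which $J$ can be recovered. The decoder knows the fixed data, $S'$, and audit thresholds drawn independently of $(S,J)$. It assigns a probability to each successive symbol and can tell when the message ends. The *cost* of a symbol is minus the logarithm of its probability. By Gibbs' inequality, the expected total cost is at least $\mathsf H(J\mid S')$.

**Testing one example.** Suppose the decoder holds a vector $v$. A *test of $j\in S'\cap V_\gamma$ at price $b\ge1$* proceeds as follows.

1. While $|\langle x_j,w-v\rangle|>\gamma/4$, the encoder sends the sign of this inner product, and both parties update $v\leftarrow v\pm(\gamma/4)x_j$. Then the encoder sends "stop".
2. If now $\psi_j(v)<3\gamma/4$, then $j\notin J$ by (A.1). Otherwise the encoder says whether $j\in J$.

Each sign has probability $e^{-b}/2$, and "stop" has probability $1-e^{-b}$. An update therefore costs at most $2b$, and a stop costs at most $2e^{-b}$. Each update lowers $\|w-v\|^2$ by at least $\gamma^2/16$.

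In step 2, "yes" has probability $9/10$. An answer is sent only when $\psi_j(w)\ge\gamma/2$. If each example is tested at most once, these answers cost at most $0.11|J|+3\tau_\gamma$ in total.

**The message.** Put $q=\lceil\log_4(2+P/\ell)\rceil$. Split the scales into $q$ chains according to $k\bmod q$. Along each chain, from coarse to fine, define the message for $\gamma$ in three parts.

- *Part 1.* Transmit the vector reached at the end of Part 2 for the preceding scale of the chain. For the first scale this vector is $u$, and nothing is sent.
- *Part 2.* Run Lemma B.1 with $V=V_\gamma$ and $\delta=\gamma/(20P)$. Answer its questions by successive tests at price $\ell$, starting from the vector of Part 1. Let $M_\gamma$ be the number of updates.
- *Part 3.* Test the remaining members of $S'\cap V_\gamma$ at price $P$, starting from $v=\widehat w_t$.

After Part 3 the decoder knows $J$. The updates of Part 2 along one chain form a single perceptron run that starts at $u$ and approaches $w$. Therefore

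$$\sum_\gamma\gamma^2M_\gamma\le16qR^2.\tag{C.4}$$

**Cost of Part 1.** For each coarser scale $\gamma'$ in the chain, go through $V_{\gamma'}$ in order. For each index, list the signs of its Part 2 updates and then "stop", at price $P$. This determines the required vector. Its cost $A_\gamma$ is at most $\sum_{\gamma'}(2PM_{\gamma'}+2e^{-P}|V_{\gamma'}|)$.

The scales following $\gamma'$ in its chain satisfy

$$\sum\gamma^2=\frac{\gamma'^2}{4^q-1}\le\gamma'^2\min\{1,\ell/P\}.$$

By (C.2) and (C.4),

$$\sum_\gamma\gamma^2A_\gamma\le32\ell qR^2+4e^{-P}\sum_j\rho_j^2.\tag{C.5}$$

**Cost of Parts 2 and 3.** The updates in Part 2 cost at most $2\ell M_\gamma$. By Lemma B.1 and $e^\ell=100BP^3$, its stops have expected cost at most

$$0.08\,\mathbb E|J|+e^{-P}|V_\gamma|+\frac{24}{BP}\,\mathbb E\sum_{j\in S\cap V_\gamma}\min\{1,c_j(S)^2/\gamma^2\}.$$

Part 3 makes at most $16\|\widehat w_t-w\|^2/\gamma^2$ updates. Their expected cost is at most

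$$\frac{32P^2\delta^2}{\gamma^2}\,\mathbb E|J|=0.08\,\mathbb E|J|.$$

Its stops cost at most $2e^{-P}|V_\gamma|$.

**Comparison.** The total coefficient of $\mathbb E|J|$ in these costs is $0.27<\log2$. Hence (C.3) gives

$$0.4\,\mathbb E|J_\gamma|\le1+\mathbb E\big[3\tau_\gamma+A_\gamma+2\ell M_\gamma\big]+3e^{-P}|V_\gamma|+\frac{24}{BP}\,\mathbb E\sum_{j\in S\cap V_\gamma}\min\Big\{1,\frac{c_j(S)^2}{\gamma^2}\Big\}.$$

Multiply by $\gamma^2$ and sum over scales. At most $P$ scales lie in $(e^{-P/2}\rho_j,\rho_j]$, so

$$\sum_{\gamma\le\rho_j}\min\{\gamma^2,c_j(S)^2\}\le Pc_j(S)^2+2e^{-P}\rho_j^2.$$

Together with (C.1), (C.2), (C.4) and (C.5), this proves (ii).

**Part (i).** Take all $\rho_j=2R$, $P=\ell=4\log N$ and $q=1$. In Part 2, test every member of $S'$ in order instead of running the audit, and omit Part 3. The stops in Part 2 cost at most $2Ne^{-\ell}\le1$. Thus

$$0.4\,\mathbb E|J_\gamma|\le2+\mathbb E[3\tau_\gamma+A_\gamma+2\ell M_\gamma].$$

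Equations (C.4) and (C.5) still hold, and the same summation proves (i). □

## D Choosing the ceilings

We use the log-Sobolev inequality for the Bernoulli–Laplace model (Lee & Yau, 1998). If $S$ is a uniform $n$-subset of a set of size $2n$, every real function $h$ satisfies

$$\operatorname{Ent}(h^2):=\mathbb E\Big[h^2\log\frac{h^2}{\mathbb Eh^2}\Big]\le\frac Cn\,\mathbb E\sum_{a\in S,\ b\notin S}\big(h(S)-h(S-a+b)\big)^2.\tag{D.1}$$

Write

$$\mathcal T_t=\mathbb E\sum_{j\in S}\psi_j(w_t^S)^2+\mathbb E\sum_{j\in S^+}\psi_j(w_t^{S^+})^2+\sum_{j\le N}\psi_j(u)^2.$$

**Proposition D.1.** *With $B=12\Lambda+2$, every $t\le T'$ satisfies*

$$\mathbb E\sum_{j\in\mathcal A\setminus S}\psi_j(w_t^S)^2\le C\Big(\mathcal T_t+\frac QB+\Gamma(n,\Lambda)R^2\Big).\tag{D.2}$$

*Proof.* By (A.1), every $w$ within distance $R$ of $u$ satisfies

$$\psi_j(w)>2R\ \Longrightarrow\ \psi_j(w)\le2\psi_j(u).\tag{D.3}$$

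If $\Lambda\ge n$, then $\Gamma$ has order $\log N$, and Proposition C.1(i) with (D.3) proves the claim. Assume $\Lambda<n$, so that $L$ has order $\log B$.

**The bound $L^2$.** For $j\in\mathcal A$, regard $h_j(S)=c_j(S+j)$ as a function on the $n$-subsets of $[N]-j$. Let $\mu_j$ be its mean square. By (A.2), $\sum_j\mu_j\le2Q$.

Apply (D.1), comparing both $h_j(S)$ and $h_j(S-a+b)$ with $c_j(S+j-a)$. The two resulting differences have the same distribution. Summing over $j$, then using (A.2) and Lemma A.1(3), gives

$$\sum_{j\in\mathcal A}\operatorname{Ent}(h_j^2)\le C\,\mathbb E\sum_{a\in S^+}\ \sum_{j\in\mathcal A\cap(S^+-a)}\big(c_j(S^+)-c_j(S^+-a)\big)^2\le CBQ.$$

Take $P=B^2$. Since $x\log x\ge-1$,

$$\sum_{j\in\mathcal A}\mathbb E\big[h_j^2\mathbf 1\{h_j^2>e^{P/2}\mu_j\}\big]\le\frac2P\sum_{j\in\mathcal A}\big(\operatorname{Ent}(h_j^2)+\mu_j\big)\le\frac{CQ}B.\tag{D.4}$$

Set $\rho_j=\min\{2R,\,2e^{P/4}\sqrt{\mu_j}\}$ for $j\in\mathcal A$. Then $e^{-P}\sum_j\rho_j^2\le8Q/B$.

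For $j\in\mathcal A\setminus S$, write $\psi=\psi_j(w_t^S)$ and $\psi^+=\psi_j(w_t^{S+j})$. Lemma A.1(3) gives $\psi\le\psi^++h_j$. If $\rho_j<\psi\le2R$ and $\psi>2\psi^+$, then $h_j\ge\psi/2>e^{P/4}\sqrt{\mu_j}$. Combining this with (D.3),

$$\psi^2\le\min\{\psi,\rho_j\}^2+4\psi_j(u)^2+4(\psi^+)^2+4h_j^2\mathbf 1\{h_j^2>e^{P/2}\mu_j\}.$$

Sum over $j$ and apply Proposition C.1(ii), (A.2) and (D.4). This proves (D.2) with $L^2$ in place of $\Gamma$.

**The bound $L\log(2+\log n/L)$.** If $B^2\le\log N$, this quantity is at least $cL^2$, so the first bound suffices. Otherwise take $P=4\log N$ and $\rho_j=2R$ on $\mathcal A$. Then $\ell$ has order $L$, and $e^{-P}\sum_j\rho_j^2\le R^2$. Proposition C.1(ii) and (D.3) complete the proof. □

## E Proofs of the upper bounds

### E.1 Theorem 3.1

Assume $F(u)<\infty$, since otherwise there is nothing to prove. Draw the pool i.i.d., independently of $S$. Take $T'=6T$ and $B=12\Lambda+2$.

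**Schedules.** For GD, let $\alpha_{tj}=\eta/n$, so that $w_t^S$ is the GD iterate. For SGD, let $\alpha_{tj}=\eta\mathbf 1\{i_t=j\}$, with independent $i_t$ uniform on $[N]$. The steps with $i_t\in S$ form an SGD run on $S$. Their waiting times are independent of that run and have mean at most three. By Markov's inequality, each of the first $T$ SGD iterates is reached by time $T'$ with probability at least $1/2$. For both methods, therefore,

$$\sum_{t\le T}\mathbb EF(w_t)\le2\sum_{t\le T'}\mathbb EF(w_t^S).\tag{E.1}$$

**Large loads.** For GD, $\mathcal A=[N]$. For SGD, condition on the pool, on $S$, and on the times and indices of the steps falling in $S$. This fixes $w_t^S$. For $j\notin S$, the conditional mean of $\lambda_j$ is at most $6\Lambda$, so $j\in\mathcal A$ with conditional probability at least $1/2$. Unseen examples are independent of $w_t^S$. Hence

$$(n+1)\,\mathbb EF(w_t^S)=\frac12\,\mathbb E\sum_{j\notin S}\psi_j(w_t^S)^2\le\mathbb E\sum_{j\in\mathcal A\setminus S}\psi_j(w_t^S)^2.\tag{E.2}$$

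**The terms in (D.2).** Put $W=\|u\|^2+\eta TF(u)$ and $\bar\alpha=\mathbb E\alpha_{tj}\in[\eta/(3n),\eta/n]$. Then $\mathbb ER^2\le36W$. The weights at time $t$ are independent of the pool and of earlier weights. Thus Lemma A.1(2) gives, for $U=S$ or $S^+$,

$$\bar\alpha\sum_{t\le T'}\mathbb E\sum_{j\in U}\psi_j(w_t^U)^2\le2\,\mathbb ER^2.\tag{E.3}$$

Also $\mathbb E\sum_j\psi_j(u)^2\le6W/\Lambda$. The average of $\mathbb E\mathcal T_t$ over $t\le T'$ is therefore at most $CW/\Lambda$.

Split $c_j(U)$ into $\bar\alpha\sum_t|g_j(w_t^U)|$ and a martingale. Cauchy–Schwarz and $\operatorname{Var}(\alpha_{tj})\le\bar\alpha$ give, for fixed $U$,

$$\mathbb Ec_j(U)^2\le2(\bar\alpha T'+1)\,\bar\alpha\sum_t\mathbb Eg_j(w_t^U)^2.$$

By (A.1) and (E.3), $\mathbb EQ\le4B\,\mathbb ER^2$.

Now average (D.2) over the pool, the schedule and $t$. With (E.1) and (E.2), this yields

$$\frac1T\sum_{t\le T}\mathbb EF(w_t)\le\frac{CW}n\Big(\frac1\Lambda+\Gamma\Big).$$

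Convexity gives the bound for $\bar w_T$. For GD, training loss is nonincreasing, so (E.3) also gives $\mathbb E\mathcal T_T\le CW/\Lambda$. Applying (D.2) at $t=T$ proves the last-iterate bound. □

### E.2 Theorem 4.1 and the remaining upper bounds

Condition on the estimator's randomness and on an i.i.d. pool. Apply Proposition C.1(i) to its output on $S$, and use (D.3). Taking expectations and dividing by $2(n+1)$ proves Theorem 4.1.

The upper bound in Corollary 3.2 is Theorem 3.1 with $u=w^*$. On realizable instances, Lemma A.1(2), applied to the methods' own schedules, and convexity give

$$\mathbb EF_S(\bar w_T)\le1/(\eta T).\tag{E.4}$$

For Theorem 4.2 with $\varepsilon>0$, use GD with $\eta=1/4$ and $T=\lceil4\max\{n,1/\varepsilon\}\rceil$. For $\varepsilon=0$, apply Theorem 4.1 to the minimum-norm interpolator, with $u=w^*$ and $R=2$. □

## F Lower bounds

### F.1 Theorem 4.2 and Corollary 3.2

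All instances in this subsection use the loss $\frac12\langle x,w-w^*\rangle^2$. Let $m=\lfloor\min\{\sqrt n,1/(64n\varepsilon)\}\rfloor$.

If $m<4$, we need only a bound $c/n$. Take $w^*=\pm e_1$, with $x=e_1$ with probability $1/(n+1)$ and $x=0$ otherwise. With probability at least $1/e$ the sample does not reveal the sign. Some target therefore has expected risk at least $1/(2e(n+1))$.

Suppose $m\ge4$. Put $p=1-m^{-1/n}$, so that $p\ge\log m/(2n)$ and $mp\le1/2$. Draw $I$ uniformly from $[m+1]$ and set $w^*=e_I$. Each feature $e_j$ with $j\ne I$ has probability $p$. The remaining mass is on $b=\mathbf 1/\sqrt{m+1}$.

Let $U$ be the set of coordinates whose feature is not observed, and let $K=|U|$. The sample has the same likelihood under every index in $U$, so the posterior of $I$ is uniform on $U$. The variable $K-1$ has mean one. Its second moment is at most two, since $(1-2p)^n\le m^{-2}$. Hence the event

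$$\mathcal G=\{2\le K\le9\text{ and }b\text{ is observed}\}$$

has probability at least $1/2-1/9-2^{-n}\ge1/4$.

For an output $w$, put $y=\sum_{j\in U}w_j$. On $\mathcal G$, its posterior risk is at least

$$\frac p2\Big(1-\frac1K\Big)\sum_{j\in U}w_j^2\ge\frac{4p}{81}\,y^2.$$

On the same event, Cauchy–Schwarz gives

$$(1-y)^2\le2m\Big(\frac{(1-\sum_jw_j)^2}{m+1}+\sum_{j\notin U}w_j^2\Big)\le4mnF_S(w).$$

Since $y^2\ge1/2-(1-y)^2$, the risk averaged over $I$ is at least

$$\frac{4p}{81}\Big(\frac18-4mn\varepsilon\Big)\ge\frac p{324}.$$

This proves the lower bound in Theorem 4.2.

By (E.4), it applies to both gradient methods with $\varepsilon=1/(\eta T)$, and gives $cL(n,\Lambda)/n$. For the other term in Corollary 3.2, use the constant scalar feature $x=(2\eta T)^{-1/2}$ and $w^*=1$. Every iterate up to time $T$ is at most $1/2$, so the risk is at least $1/(16\eta T)$. The last assertion of the corollary follows because $r\log(2+1/r)\to0$ as $r=L/\log n\to0$. □

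### F.2 Proposition 5.1

Let $M=2^k$ be the largest power of two with $M^3\le s$. Take a complete binary tree of height $k$, and put $\gamma_h=2^{(h-k)/2}$.

**Instance.** Give each leaf $M$ private coordinates, and call their basis vectors its *options*. An *arrangement up to height $h$* chooses, at each inner node of height at most $h$, a perfect matching between the options of its two children. The options of that node are the $M$ orthonormal vectors $(a+b)/\sqrt2$ for matched pairs $(a,b)$.

For each $1\le h\le k$ and each arrangement $A$ up to height $h-1$, add a new coordinate $e_A$. For every node of height $h$ and every pair $(a,b)$ of its children's options under $A$, create an atom with

$$x=\frac1{\sqrt2}\Big(\frac{a+b}{\sqrt2}+e_A\Big),\qquad\phi(y)=\frac12\Big(y-\frac{3\gamma_h}{2\sqrt2}\Big)_+^2.$$

Give each atom probability $\log M/(2n)$, and put the remaining mass on the zero loss. This is a valid distribution for large $n$, and it is realizable with $w^*=0$.

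**Learner.** Build arrangements $A_0,A_1,\dots,A_k$ from the leaves upward. At each node of height $h$, inspect the $M^2$ atoms attached to $A_{h-1}$. Choose the first perfect matching whose atoms are all absent from the sample. If none exists, output zero. Otherwise, with $r$ the first option of the root, output

$$w=r+\sum_{h=1}^k\gamma_he_{A_{h-1}}.$$

Then $\|w\|^2\le3$. The learner inspects at most $M^3$ atoms. The first copies of the inspected atoms that occur in the sample form a stable compression set.

**Risk.** The restriction of $r$ to the leaves below a node of height $h$ is $\gamma_h$ times one of that node's options. For an atom at this node, $\sqrt2\langle x,w\rangle$ is therefore

- equal to $2\gamma_h$, if the atom belongs to $A_{h-1}$ and corresponds to that option;
- at most $3\gamma_h/2$, if it belongs to $A_{h-1}$ and corresponds to another pair;
- at most $\gamma_h$, if it belongs to another arrangement.

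Exactly one atom per inner node has positive loss, equal to $\gamma_h^2/16$, and that atom is absent from the sample. The learner thus interpolates. There are $\gamma_h^{-2}$ nodes of height $h$, so a successful run has population risk $k\log M/(32n)$.

As $n\to\infty$, the finitely many atoms become independently absent, each with probability $M^{-1/2}$. No atom is inspected twice. By Hall's theorem and a union bound, the limiting probability that a given node has no perfect matching is at most

$$\sum_{i=1}^M\binom Mi\binom M{i-1}(1-M^{-1/2})^{i(M-i+1)}=o(1/M).$$

For large $M$ and then large $n$, the run succeeds with probability at least $1/2$. Its expected risk is at least $k\log M/(64n)\ge c\log^2s/n$. □
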